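# A Dichotomy for Exact Transfer Across Interventions in Linear Causal Models on Known Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-coupled causal Bayesian optimization lets one intervention inform another through a kernel built from the Jacobians of their responses. We ask what the rank of this kernel is, and when the transfer that it reports is real. Our setting is a linear Gaussian model on a known acyclic graph, with unrestricted hidden confounding and exactly measured mean responses. We classify all graph classes that are closed under deleting a variable and under splitting a variable into two consecutive ones.

If the graphs are transitive and have no diamond, the generic rank of every listed menu is given by a min–max formula over nested partitions. A deterministic polynomial-time algorithm then decides whether an unperformed intervention is generically determined. In every other closed class, this decision is at least as hard as testing whether a symbolic determinant vanishes, even with one measured target and at most seven variables set at once. A complete and efficiently checkable graphical criterion for such a class would imply circuit lower bounds. Finally, on transitive graphs, zero posterior variance is equivalent to identification at all edge weights. In every closed class containing a non-transitive graph, this equivalence can fail on an open set of weights.

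## I. Introduction

Causal Bayesian optimization (CBO) searches a menu of interventions for the one with the best mean outcome [2]. Menus are often large and experiments are expensive. The method is therefore most useful when a few experiments reveal the effects of interventions that were never performed.

Javidian [1] proposed a direct mechanism for such transfer. Every response is a function of shared structural parameters, and linearizing these functions gives one Gaussian process over the whole menu. The rank of its kernel, the *causal rank*, governs the information gain, and [1] bounds it by the number of shared parameters.

That bound does not say which interventions determine which others. It does not give the value of the rank, and it leaves open whether a conclusion drawn from the linearization holds in the causal model. For nonparametric identification, analogous questions have complete graphical answers [5], [6]. One would like such an answer for linear models when an experiment measures only its target.

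We show that two small subgraphs control the answer: a two-edge path with no shortcut, and a diamond formed by two parallel mediators. We call a graph with neither a *cascade*. Throughout, the model is linear, the acyclic graph is known, confounding is unrestricted, and responses are exact. We prove the following.

1. **A min–max formula.** On every cascade, the generic causal rank of a menu is a sum of minimum costs of nested partitions. This gives a complete criterion for generic transfer (Theorem 2), decidable in deterministic polynomial time for an explicitly listed menu (Theorem 3).
2. **A matching barrier.** Take any graph class that is closed under vertex deletion and splitting and contains a non-cascade. Both generic transfer and its failure are then at least as hard to recognize as a vanishing symbolic determinant (Theorem 4).
3. **The range of validity of the kernel.** On transitive graphs, zero posterior variance is equivalent to identification, at all weights (Theorem 1). In every other closed class it can be spurious on an open set of weights (Proposition 1).
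4. **An operational meaning for the rank.** On transitive graphs, the generic rank is exactly the worst-case number of noise-free evaluations that a deterministic procedure needs to recover the whole menu (Proposition 2).

Theorem 5 collects the first three items into a classification.

## II. Related Work

**Causal Bayesian optimization.** CBO was introduced with a separate surrogate for each intervention set [2]. Coupled surrogates appear in [3] and [1], and [4] surveys the area. The kernel and the causal rank studied here are those of [1].

**Identification from experiments.** Complete nonparametric criteria exist for observational data [5] and for fully observed surrogate experiments [6]. The closest work on linear models is by Eberhardt, Hoyer and Scheines [7] and Hyttinen, Eberhardt and Hoyer [8]. They allow cycles and assume no knowledge of the graph. They show that experiments impose linear equations on total effects, and that these equations exhaust the information in the data. Their pair condition asks that each variable be measured under an intervention on each other variable. It is sufficient, and necessary in the worst case, for identifying the whole model. Our Lemma 1 and the description of compatible models in Theorem 1 adapt their equations.

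**Generic identification and symbolic rank.** For observational covariances, the half-trek criterion is a sufficient condition for generic identification [9], and [12] studies the complexity of identification. Tree-shaped models have a randomized algorithm based on identity testing [10] and a complete graphical criterion [11]. Partition formulas for generic ranks go back to Lovász [13]; see also [14]. Brakensiek, Gopi and Makam [15] study such a formula for intersections of generic subspaces and relate it to noncommutative rank. We use the same route to an algorithm, through [16], [17].

**Position of this work.** The pair condition is a worst-case condition for recovering an entire model. We treat one query, an arbitrary menu and a known graph, at generic weights. To our knowledge, the nested-partition formula, the reductions from identity testing and the resulting classification are new.

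## III. Exact Transfer on a Known Graph

### A. Setup

Let $G$ be a directed acyclic graph (DAG) on $\{1,\dots,p\}$, numbered in topological order. As in [1], the model is

$$V=W^\top V+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),$$

where $W_{ij}$ is the weight of the edge $i\to j$. The matrix of total effects is $H=(I-W)^{-1}$. Write $\mathrm{de}(i)$ for the strict descendants of $i$, and $\mathrm{de}[i]=\mathrm{de}(i)\cup\{i\}$.

An *experiment* $e=(S_e,o_e)$ sets the variables in $S_e$ and measures the outcome $o_e\notin S_e$. Its response is

$$f_e(x)=\mathbb E[V_{o_e}\mid do(V_{S_e}=x)]=x^\top\tau_e(W).$$

A *menu* $\mathcal E$ is a set of experiments. A study that measures several variables is listed once for each of them. In a *single-target* menu, as in CBO, every outcome is the same vertex $y$, and we name experiments by their sets. For a set $F$ of experiments, let $F_i=\{e\in F:i\in S_e\}$. We write $\mathcal E+q$ for $\mathcal E\cup\{q\}$.

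Weights $W'$ on $G$ are *compatible* with $W$ if $\tau_e(W')=\tau_e(W)$ for all $e\in\mathcal E$. A query experiment $q$ is *identified at $W$* if $\tau_q(W')=\tau_q(W)$ for every compatible $W'$. It is *generically identified* if this holds for Lebesgue-almost every $W$.

Let $J_e$ be the Jacobian of $\tau_e$ with respect to the edge weights, evaluated at $W$. The coupled kernel is

$$k\big((e,x),(e',x')\big)=x^\top J_e\Sigma J_{e'}^\top x',$$

where $\Sigma$ is a covariance matrix for the weights. Let $r(\mathcal E;W)$ be the rank of the stacked matrices $J_e$, $e\in\mathcal E$. Its maximum over $W$ is attained almost everywhere, and we denote it by $r(\mathcal E)$. We say that the kernel is *certain of $q$* at $W$ if $r(\mathcal E+q;W)=r(\mathcal E;W)$.

We study two problems, whose inputs include $G$ and an explicit list of $\mathcal E$. The problem RANK asks for $r(\mathcal E)$. The problem TRANSFER asks whether a given $q$ is generically identified.

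**Graphs.** A DAG is *transitive* if $a\to b\to c$ implies $a\to c$. Such a graph records only which variables may influence which others. A *diamond* consists of paths $a\to b\to d$ and $a\to c\to d$ with $b,c$ distinct and nonadjacent. A *cascade* is a transitive DAG with no diamond. Examples are complete DAGs, which encode only a causal order, and transitive closures of trees directed toward the target.

To *split* a vertex is to replace it by two vertices $v'\to v''$, each inheriting all its parents and children. A class of DAGs is *closed* if it is closed under relabeling, vertex deletion and splitting. All DAGs, transitive DAGs and cascades form closed classes. Any fixed diagram also generates one: replace each vertex by a complete DAG of any size, which we call a *pathway*.

### B. Assumptions

**Assumption 1 (Unrestricted confounding).** The graph $G$ is known, and $\Omega$ is an arbitrary unknown positive definite matrix.

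**Role of Assumption 1.** It makes our definition of identification agree with identification from full distributions (Remark 1). Statements about ranks do not depend on $\Omega$.

**Assumption 2 (Nondegeneracy).** Every intervened variable may be set to $0$ or $1$, and $\Sigma$ is positive definite.

**Role of Assumption 2.** It ensures that $f_e$ determines $\tau_e$ and that $r(\mathcal E;W)$ is the rank of the kernel. Certainty of $q$ then means that the Gaussian process, conditioned on the exact responses of $\mathcal E$, has zero variance at every $(q,x)$.

### C. Interventional means

Define $v_e\in\mathbb R^p$, working upward from the sinks, by

$$v_e(j)=\begin{cases}1,&j=o_e,\\ -\sum_{l\in \mathrm{de}(j)}H_{jl}\,v_e(l),&j\in S_e,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

Thus $H_{S_e,\cdot}\,v_e=0$, and $v_e$ is supported on $o_e$ and its ancestors.

**Lemma 1 (Residual form).** *Let $e=(S,o)$. Then $\tau_e=H_{SS}^{-1}H_{So}=-v_e|_S$. Under $do(V_S=x)$ the outcome equals $x^\top\tau_e+v_e^\top V$, where $V$ solves the unintervened model with the same disturbances.*

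*Proof.* Let $V^x$ be the intervened solution. The row vector $(V^x-V)^\top(I-W)$ vanishes outside $S$, so $(V^x-V)^\top=c^\top H_{S,\cdot}$ for some $c$. The coordinates in $S$ give $c^\top=(x-V_S)^\top H_{SS}^{-1}$. Hence

$$V^x_o=V_o+(x-V_S)^\top H_{SS}^{-1}H_{So}.$$

Taking means gives $\tau_e$. The equation $H_{S,\cdot}v_e=0$ gives $v_e|_S=-\tau_e$. ∎

**Remark 1 (Distributions add nothing).** Suppose that $W'$ is compatible with $W$, and put $\Omega'=(I-W')^\top\mathrm{Cov}(V)(I-W')$. The two models have the same observational law and the same vectors $v_e$. By Lemma 1, they give the same joint law to the outcomes measured in each study.

Let $U(D,F)$ be the matrix with entries $v_e(j)$, with rows $j\in D$ and columns $e\in F$. We write $U_j$ for its row $j$.

### D. When the coupled kernel is exact

**Theorem 1 (Exactness on transitive graphs).** *Let $G$ be transitive. For every $W$,*

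$$r(\mathcal E;W)=\sum_{i=1}^p\operatorname{rank}U(\mathrm{de}(i),\mathcal E_i).\tag{2}$$

*Moreover, the following are equivalent:*

1. *$q$ is identified at $W$.*
2. *The kernel is certain of $q$ at $W$.*
3. *For each $i\in S_q$, the vector $v_q|_{\mathrm{de}(i)}$ lies in the column span of $U(\mathrm{de}(i),\mathcal E_i)$.*

*If these fail, the compatible values of $\tau_q$ contain a line.*

*Proof.* By transitivity, $W\mapsto H$ maps onto the unit triangular matrices whose off-diagonal entries are supported on the edges. This map is a polynomial bijection with polynomial inverse. We may therefore use the entries $H_{ij}$, $i\to j$, as free coordinates.

Let $H'=H+\Delta$ and $e=(S,o)$, and keep $v_e$ evaluated at $H$. Lemma 1 gives the exact identity

$$H'_{SS}\big(\tau_e(H')-\tau_e(H)\big)=H'_{S,\cdot}v_e=\Delta_{S,\cdot}v_e.\tag{3}$$

In particular, the derivative of $\tau_e$ in direction $\Delta$ is $H_{SS}^{-1}\Delta_{S,\cdot}v_e$. So the compatible displacements and the null directions of the stacked Jacobian form the same space:

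$$\{\Delta:\ \Delta_{i,\cdot}\,v_e=0\text{ for all }i\text{ and all }e\in\mathcal E_i\}.$$

These conditions treat the rows of $\Delta$ separately, and row $i$ ranges over $\mathbb R^{\mathrm{de}(i)}$. This proves (2) and the equivalences.

Suppose that the third condition fails at $i$. Choose a compatible $\Delta$ supported on row $i$, with $\Delta_{i,\cdot}v_q=1$. Put $Q=S_q$, and let $u$ be column $i$ of $H_{QQ}^{-1}$. This nonzero vector is supported on indices at most $i$, so $\Delta_{QQ}u=0$. By (3), $\tau_q(H+t\Delta)=\tau_q(H)+tu$ for every real $t$. ∎

A non-transitive DAG contains an induced path $a\to b\to c$. Its closed class therefore contains every graph $\mathsf{Path}(A,B,C)$, defined as three pathways with all edges from $A$ to $B$, all edges from $B$ to $C$, and none from $A$ to $C$. On this graph put

$$L=H_{AB}=H_{AA}W_{AB}H_{BB},\qquad K=W_{BC}H_{CC}.$$

Then $(H_{AA},H_{BB},H_{CC},L,K)$ is a system of free polynomial coordinates, with $H_{BC}=H_{BB}K$ and $H_{AC}=LK$.

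Let the target $y$ be the last vertex of $C$. For $R\subseteq C\setminus\{y\}$, regard $v_R$ as a vector in $\mathbb R^C$; it depends only on $H_{CC}$. By (1), for $a\in A$,

$$\tau_{\{a\}\cup R}=\big(L_{a,\cdot}Kv_R,\ \tau_R\big).\tag{4}$$

**Proposition 1 (Spurious certainty).** *Every closed class containing a non-transitive DAG contains a graph with the following property. For some single-target menu of pairs and some query $q$, on a nonempty open set of weights, the kernel is certain of $q$ but $q$ is not identified.*

*Proof.* We embed a standard ambiguity of low-rank matrix completion; see [20] for background. Take $A=\{a_1,\dots,a_4\}$, $|B|=2$ and $C=\{c_1,\dots,c_4,y\}$. The menu consists of the sets $\{a_i,c_j\}$ with $i\ne j$, and $q=\{a_1,c_1\}$.

By (4), the response vector of $\{a_i,c_j\}$ is $(Z_{ij},H_{c_jy})$, where $Z_{ij}=L_{a_i,\cdot}Kv_{\{c_j\}}$. If all $H_{c_jy}\neq0$, the four vectors $v_{\{c_j\}}$ are independent. Varying $L$ and $K$ then makes $Z$ any $4\times4$ matrix of rank two.

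The rank-two matrices with invertible upper left block $X$ have coordinates $(X,Q,R)$:

$$Z=\begin{pmatrix}X&Q\\R&RX^{-1}Q\end{pmatrix}.$$

Consider the points

$$X=\begin{pmatrix}u&1\\-1&w\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad R=I.$$

Ten off-diagonal entries of $Z$ are coordinates themselves. The other two are $w/(1+uw)$ and $-u/(1+uw)$. They take the same values at $(u,w)=(2,2)$ and at $(u,w)=(\tfrac12,\tfrac12)$. Their Jacobian determinant in $(u,w)$ is $\pm(1-u^2w^2)/(1+uw)^4$, which is nonzero at both points.

So the twelve off-diagonal entries are local coordinates at both points. Near the first point, $Z_{11}$ is a smooth function of the measured responses, and the kernel is certain of $q$ by the chain rule. Yet every $Z$ near the first point has a partner near the second, with the same off-diagonal entries and a different $Z_{11}$. The weights that produce such a $Z$ and have all $H_{c_jy}\neq0$ form a nonempty open set. ∎

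### E. A min–max formula for the causal rank

Let $D$ be a vertex set closed under taking descendants, and let $F$ be a set of experiments. A *nested family* on $(D,F)$ assigns to each $j\in D$ a partition $\Pi_j$ of $F$, such that $\Pi_l$ refines $\Pi_j$ whenever $j\to l$.

A vertex $j$ *varies* on a block $P\subseteq F$ if it is the outcome of some member of $P$, or if some but not all members of $P$ intervene on it. The *cost* of a nested family is

$$\sum_{j\in D}\#\{P\in\Pi_j:\ j\text{ varies on }P\}.$$

Let $\mu(D,F)$ be the minimum cost.

The next lemma allows matrix weights, which we need in Section III-G.

**Lemma 2 (Partition bound).** *Let $G$ be transitive. In (1), replace each $H_{jl}$ by an arbitrary real $d\times d$ matrix and replace $1$ by $I_d$. The resulting block matrix satisfies $\operatorname{rank}U(D,F)\le d\,\mu(D,F)$.*

*Proof.* Fix a nested family of minimum cost. For $P\in\Pi_j$, let $U_j^P$ be block row $j$ with the block columns outside $P$ set to zero. Let $\mathcal R$ be spanned by the scalar rows of those $U_j^P$ for which $j$ varies on $P$. Then $\dim\mathcal R\le d\,\mu(D,F)$.

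We show by induction from the sinks that the rows of every $U_j^P$ lie in $\mathcal R$. Suppose that $j$ does not vary on $P$. If no member of $P$ intervenes on $j$, then $U_j^P=0$. Otherwise every member does, and (1) and nestedness give

$$U_j^P=-\sum_{l\in\mathrm{de}(j)}H_{jl}\sum_{P'\in\Pi_l,\ P'\subseteq P}U_l^{P'}.$$

This completes the induction. Finally, $U_j=\sum_{P\in\Pi_j}U_j^P$. ∎

**Theorem 2 (Min–max formula).** *For every DAG, menu and choice of weights,*

$$r(\mathcal E;W)\le\sum_{i=1}^p\mu(\mathrm{de}(i),\mathcal E_i).\tag{5}$$

*If $G$ is a cascade, equality holds for almost every $W$. In that case $q$ is generically identified if and only if*

$$\mu(\mathrm{de}(i),\mathcal E_i+q)=\mu(\mathrm{de}(i),\mathcal E_i)\qquad\text{for every }i\in S_q.\tag{6}$$

*Proof.* Passing to the transitive closure only adds columns to the Jacobian, and it does not change $\mu$. So (5) follows from (2) and Lemma 2 with $d=1$.

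Now let $G$ be a cascade. Let $\rho(D,F)$ be the maximum of $\operatorname{rank}U(D,F)$ over $H$, which is attained almost everywhere. We claim that

$$\rho(D,F)=\mu(D,F)\quad\text{for all }F\text{ and all }D\text{ of the form }\mathrm{de}(j)\text{ or }\mathrm{de}[j].\tag{7}$$

Lemma 2 gives $\rho\le\mu$. We prove the reverse inequality by induction from the sinks. Both sides are zero if $D$ or $F$ is empty.

*Step 1: $D=\mathrm{de}(j)$.* Let $l_1,\dots,l_t$ be the vertices of $D$ with no parent in $D$. They are pairwise nonadjacent, and the sets $\mathrm{de}[l_a]$ cover $D$. These sets are disjoint, because a common descendant would complete a diamond with $j$. There are thus no edges between them.

A column $v_e$ vanishes on $\mathrm{de}[l_a]$ unless that set contains $o_e$. Hence $U(D,F)$ is block diagonal, up to permutations and zero columns. Both $\rho$ and $\mu$ are therefore sums over the sets $\mathrm{de}[l_a]$, and induction applies.

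*Step 2: $D=\mathrm{de}[j]$.* Put $D'=\mathrm{de}(j)$. Suppose first that $\rho(D,F)=\rho(D',F)+1$. Extend an optimal family on $(D',F)$ by $\Pi_j=\{F\}$. The cost rises by at most one, as required.

Otherwise $\rho(D,F)=\rho(D',F)$. Choose $H$ that simultaneously attains $\rho(D',F')$ for $F'=F$, $F_j$ and $F\setminus F_j$. Let $\mathcal R$ be the row space of $U(D',F)$. It does not depend on row $j$ of $H$. Since the rank cannot increase, $U_j\in\mathcal R$ for *every* choice of that row.

No $e\in F$ has outcome $j$. If one did, $U_j$ would equal $1$ at $e$ while all of $\mathcal R$ vanishes there. So $U_j$ is obtained from $-\sum_{l\in D'}H_{jl}U_l$ by zeroing the entries outside $F_j$. As row $j$ of $H$ varies, this sum ranges over all of $\mathcal R$.

Thus $\mathcal R$ is invariant under the coordinate projection onto $F_j$. It is then the direct sum of its projections onto $F_j$ and $F\setminus F_j$, which gives

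$$\rho(D,F)=\rho(D',F_j)+\rho(D',F\setminus F_j).$$

Combine optimal families on $(D',F_j)$ and $(D',F\setminus F_j)$, and put $\Pi_j=\{F_j,F\setminus F_j\}$, omitting an empty block. This family is nested, and $j$ varies on neither block. By induction its cost is $\rho(D,F)$.

This proves (7). The remaining statements follow from Theorem 1. ∎

### F. Example: transfer that depends on the causal order

Take the complete DAG with order $1,2,3,4,y$. Let $\mathcal E=\{12,134,1234\}$ and $q=\{1\}$, all with outcome $y$. The three columns of $U(\mathrm{de}(1),\mathcal E)$ are generically independent.

On $F=\mathcal E+q$, choose

$$\Pi_2=\{F\},\qquad \Pi_3=\Pi_4=\Pi_y=\big\{\{1,12\},\{134,1234\}\big\}.$$

Vertex $2$ costs one and the target costs two. The total is still three, so (6) holds. Writing $\tau_{S,i}$ for the coefficient of $x_i$ in experiment $S$, the identifying formula is

$$H_{1y}=\tau_{12,1}+\tau_{12,2}\,\frac{\tau_{134,1}-\tau_{1234,1}}{\tau_{1234,2}}.$$

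With the order $1,3,2,4,y$, this family is no longer nested. The four columns are then generically independent, and the same experiments leave $H_{1y}$ completely unconstrained.

### G. Deterministic evaluation

*Symbolic determinant identity testing* (SDIT) asks whether a square matrix of variables and integers has identically zero determinant.

We use the following theorem [16], [17]. Given integer matrices $M_0,\dots,M_m$ of equal size, the *noncommutative rank*

$$\max_{d\ge1}\ \max_{T_1,\dots,T_m\in\mathbb R^{d\times d}}\ \frac1d\operatorname{rank}\Big(M_0\otimes I_d+\sum_{k=1}^m M_k\otimes T_k\Big)\tag{8}$$

can be computed in deterministic polynomial time. The cited papers also attach a matrix $T_0$ to $M_0$. Their maximum is attained with $T_0$ invertible, and multiplying by $I\otimes T_0^{-1}$ gives (8).

**Theorem 3 (Algorithms).** *On cascades, RANK and TRANSFER are solvable in deterministic polynomial time. On transitive DAGs, they are solvable in deterministic polynomial time with an oracle for SDIT.*

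*Proof.* By Theorem 1, it suffices to compute the generic rank of $U(D,F)$ for $D=\mathrm{de}(i)$.

For $e\in F$, let $N_e$ be the identity matrix with the rows in $S_e$ replaced by those of $H$. It is unit triangular, and $N_ev_e$ is the unit vector at $o_e$. Let $N$ be block diagonal with blocks $N_e$, and let $E$ be block diagonal with those unit vectors as blocks. Let $\Gamma$ add the $|F|$ blocks of a vector and restrict the sum to $D$. Then $U(D,F)=\Gamma N^{-1}E$. Taking a Schur complement,

$$M=\begin{pmatrix}N&E\\\Gamma&0\end{pmatrix}\qquad\text{satisfies}\qquad\operatorname{rank}M=p|F|+\operatorname{rank}U(D,F).$$

Every entry of $M$ is $0$, $1$ or a variable $H_{jl}$.

The same calculation holds with $d\times d$ matrix weights. By Lemma 2, the noncommutative rank of $M$ is at most $p|F|+\mu(D,F)$. On a cascade, (7) shows that $d=1$ attains this value. So (8) equals the generic rank of $M$.

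On a general transitive DAG, let $M$ have size $a\times b$. Its generic rank is at least $t$ exactly when $\left(\begin{smallmatrix}M&Y\\Y'&0\end{smallmatrix}\right)$ has nonzero determinant, where $Y$ and $Y'$ consist of new variables and have sizes $a\times(a-t)$ and $(b-t)\times b$. The oracle decides this. ∎

### H. Hardness outside cascades

**Theorem 4 (Hardness).** *Let $\mathcal G$ be a closed class containing a graph that is not a cascade. Both SDIT and its complement have polynomial-time many-one reductions to TRANSFER on $\mathcal G$. The instances have a single target and intervention sets of size at most seven. In each instance, $q$ is generically identified if and only if $r(\mathcal E+q)=r(\mathcal E)$.*

*Proof.* The plan is to make the models compatible with the data solve a prescribed linear system.

*Step 1: from determinants to linear systems.* A symbolic determinant $\varphi(z_1,\dots,z_m)$ is a sum, over the source-to-sink paths of a DAG, of products of edge labels. This DAG can be built in polynomial time, and its labels are matrix entries or $\pm1$ [19]. We may assume that $m\ge1$.

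Evaluate the sum vertex by vertex, handling integers by repeated doubling. This gives a polynomial-size system

$$\xi_0=0,\qquad \xi_c=\xi_a+\ell\,\xi_b\quad(c=2,\dots,n).\tag{9}$$

Here $a,b<c$ and $\ell\in\{1,-1,z_1,\dots,z_m\}$ depend on $c$. The unknown $\xi_1$ is free, and $\xi_n=\varphi(z)\xi_1$.

Call an unknown *forced* if it is zero in every solution. In (9), $\xi_n$ is forced exactly when $\varphi(z)=0$. After adding the equation $\xi_n=0$, the unknown $\xi_1$ is forced exactly when $\varphi(z)\ne0$.

Fix either system, and let $\xi_*$ be its distinguished unknown. We construct an instance and a rational map $W\mapsto z(W)$ whose image contains an open set, such that for almost every $W$,

$$q\text{ is identified}\iff\text{the kernel is certain of }q\iff\xi_*\text{ is forced at }z(W).\tag{10}$$

If $\varphi\not\equiv0$, then $\varphi(z(W))\ne0$ almost everywhere. So (10) proves the theorem.

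*Step 2: classes of transitive graphs with a diamond.* Rewrite the system using equations of the two forms

$$\xi_\alpha=0,\qquad \xi_\alpha-\xi_\beta=z_k(\xi_\gamma-\xi_\delta).\tag{11}$$

A step of (9) with $\ell=z_k$ is $\xi_c-\xi_a=z_k(\xi_b-\xi_0)$. For $\ell=\pm1$, introduce an unknown $\eta$ and impose

$$\eta-\xi_0=z_1(\xi_c-\xi_a),\qquad \eta-\xi_0=\pm z_1(\xi_b-\xi_0).$$

The minus sign is obtained by exchanging $\xi_b$ and $\xi_0$. The new system is equivalent to the old one when $z_1\ne0$.

Deletion and splitting give a transitive graph in $\mathcal G$ with a source $s$, a sink $y$, and two mutually nonadjacent pathways between them. The first pathway has three vertices $c_{t,1},c_{t,2},c_{t,3}$ for each four-term equation $t$, followed by $g,b_1,\dots,b_m$. The second has one vertex $w_\alpha$ for each unknown.

The menu contains every singleton $\{w_\alpha\}$, and it contains $\{s,w_\alpha\}$ for each equation $\xi_\alpha=0$. For a four-term equation $t$ as in (11), put $C_t=\{s,c_{t,1},c_{t,2},c_{t,3}\}$ and include

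$$C_t\cup\{g,b_k,w_\alpha\},\quad C_t\cup\{b_k,w_\beta\},\quad C_t\cup\{g,w_\gamma\},\quad C_t\cup\{w_\delta\}.\tag{12}$$

The query is $q=\{s,w_*\}$.

The span condition of Theorem 1 holds at $w_*$, because of the singletons. It remains to decide whether every $\theta\in\mathbb R^{\mathrm{de}(s)}$ orthogonal to the columns of $U(\mathrm{de}(s),\mathcal E_s)$ is orthogonal to the column of $q$. Define

$$\xi_\alpha=\theta_y-H_{w_\alpha y}\,\theta_{w_\alpha}.$$

This is the inner product of $\theta$ with the column of $\{s,w_\alpha\}$. For almost every $H$, these numbers can be prescribed freely by choosing the $\theta_{w_\alpha}$.

On the four experiments (12), recursion (1) gives

$$U_y=(1,1,1,1),\qquad U_{b_k}=-H_{b_ky}(1,1,0,0),\qquad U_g=-H_{gy}(z_k,0,1,0),$$

where we define

$$z_k=1-H_{gb_k}H_{b_ky}/H_{gy}.$$

The entries $H_{gb_k}$ are free, so $z$ takes every value in $\mathbb R^m$. For almost every $H$, the three displayed rows span the hyperplane

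$$T_k=\{u\in\mathbb R^4:\ u_1-u_2=z_k(u_3-u_4)\}.$$

The rows $U_{c_{t,1}},U_{c_{t,2}},U_{c_{t,3}}$ vanish outside the experiments (12). On those experiments, each is a combination of the later ones and of $U_y,U_{b_k},U_g$, with freely chosen coefficients. So they lie in $T_k$, and they span it for almost every $H$.

Since the pathways are nonadjacent, $v_e(w_\alpha)=-H_{w_\alpha y}$ in every listed experiment that contains $w_\alpha$. Orthogonality to the four columns (12) therefore reads

$$(\xi_\alpha,\xi_\beta,\xi_\gamma,\xi_\delta)+\theta_gU_g+\theta_{b_k}U_{b_k}+\sum_{h=1}^3\theta_{c_{t,h}}U_{c_{t,h}}=0.$$

The three coefficients $\theta_{c_{t,h}}$ occur in no other condition. They can be chosen to satisfy this one exactly when $(\xi_\alpha,\xi_\beta,\xi_\gamma,\xi_\delta)\in T_k$, which is equation $t$.

Hence the vectors $\xi$ arising from orthogonal $\theta$ are exactly the solutions of the system. With Theorem 1, this proves (10).

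*Step 3: classes containing a non-transitive graph.* We now give each unknown a weight $\omega_a\in\{1,z_1,\dots,z_m\}$ and use equations of the forms

$$\sum_{a\in I}\xi_a=0\quad(\text{plain}),\qquad \sum_{a\in I}\omega_a\xi_a=0\quad(\text{weighted}).$$

A step of (9) with $\ell\ne-1$ becomes

$$\eta+\xi_b=0,\qquad \ell\eta+\eta'=0,\qquad \xi_a+\eta'+\eta''=0,\qquad \eta''+\xi_c=0,$$

with three new unknowns. Here $\eta$ has weight $\ell$, and the other unknowns have weight $1$. For $\ell=-1$, replace the first two equations by $\eta'+\xi_b=0$.

Use the graph $\mathsf{Path}(A,B,C)$. The pathway $A$ has one vertex for each unknown and one extra vertex $a_\circ$. Let $|B|=|A|-1$. The pathway $C$ consists, in order, of $g,b_1,\dots,b_m,g'$, one vertex $c_t$ for each equation $t$, and $y$.

First include all singletons and pairs within $A\cup B$, and all singletons and pairs within $C\setminus\{y\}$. For $i<j$,

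$$\tau_{\{i\}}=H_{iy},\qquad \tau_{\{i,j\}}=(H_{iy}-H_{ij}H_{jy},\ H_{jy}).\tag{13}$$

Almost every $W$ has all $H_{jy}\ne0$. These experiments then determine $H_{AA}$, $H_{BB}$, $H_{CC}$, $L$ and the column $K_{\cdot,y}=H_{BB}^{-1}H_{By}$, as smooth functions of their responses. Conversely, their responses depend on nothing else.

So the compatible displacements, and likewise the null directions of the Jacobian, are exactly the changes $K\mapsto K+\Delta$ with $\Delta_{\cdot,y}=0$. The remaining experiments and the query have the form (4), which is affine in $K$. Identification and certainty therefore coincide.

For almost every $L$, the left null space of $L$ is spanned by one vector $\nu$ with no zero entry. Put

$$X_{aj}=\nu_a(L\Delta)_{aj},\qquad a\in A,\quad j\in C\setminus\{y\}.$$

As $\Delta$ varies, $X$ ranges over all matrices whose columns sum to zero. By (4) and (13), further experiments act as follows:

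- $\{a,j\}$ imposes $X_{aj}=0$.
- $\{a,i,j\}$ with $i<j$ imposes $X_{aj}=\lambda_{ij}X_{ai}$, where $\lambda_{ij}=H_{ij}-H_{iy}/H_{jy}$.

The numbers $\lambda_{ij}$ vary freely and are nonzero almost everywhere. Define

$$z_k=\lambda_{gb_k}\lambda_{b_kg'}/\lambda_{gg'},\qquad \xi_a=X_{ag}\quad(a\ne a_\circ).$$

Again $z$ takes every value in $\mathbb R^m$.

For each unknown $a$ of weight $1$, include $\{a,g,g'\}$. For each unknown of weight $z_k$, include $\{a,g,b_k\}$ and $\{a,b_k,g'\}$. In both cases $X_{ag'}=\lambda_{gg'}\omega_a\xi_a$.

Consider an equation $t$ with index set $I$. For $a\in I$, include $\{a,g,c_t\}$ if $t$ is plain and $\{a,g',c_t\}$ if $t$ is weighted. For every $a\in A\setminus I$, including $a_\circ$, include $\{a,c_t\}$. Column $c_t$ of $X$ then sums to

$$\lambda_{gc_t}\sum_{a\in I}\xi_a\qquad\text{or}\qquad\lambda_{g'c_t}\lambda_{gg'}\sum_{a\in I}\omega_a\xi_a,$$

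respectively. This sum is zero exactly when equation $t$ holds. The columns $g,b_1,\dots,b_m,g'$ can always be balanced by row $a_\circ$, which is unconstrained there.

So the vectors $\xi$ that arise are exactly the solutions of the system. Take $q=\{a_*,g\}$, where $a_*$ is the vertex of $\xi_*$. It is identified exactly when $X_{a_*g}=\xi_*$ is forced. This proves (10), here with sets of size at most three. ∎

### I. The classification

**Theorem 5 (Dichotomy for closed classes).** *Under Assumptions 1 and 2, every closed class of DAGs falls into exactly one row of the following table. Menus are listed explicitly, and equivalence and hardness refer to polynomial-time Turing reductions.*

| Closed class | RANK and TRANSFER | Certainty of the kernel |
|---|---|---|
| Only cascades | Min–max formula; deterministic polynomial time | Equivalent to identification at all weights |
| Only transitive graphs, some with a diamond | Equivalent to SDIT | Equivalent to identification at all weights |
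| Some non-transitive graph | At least as hard as SDIT | Can be spurious on an open set of weights |

*Proof.* The middle column follows from Theorems 2, 3 and 4. The last column follows from Theorem 1 and Proposition 1. ∎

Kabanets and Impagliazzo [18] proved that if SDIT lies in NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.

**Corollary 1 (A barrier to graphical criteria).** *Let $\mathcal G$ be a closed class containing a non-cascade. Suppose that all yes-instances of TRANSFER on $\mathcal G$, or all no-instances, have polynomial-size certificates verifiable in deterministic polynomial time. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas.*

*Proof.* By Theorem 4, either hypothesis places SDIT in NP. ∎

The corollary applies to complete systems of short, efficiently checkable identification derivations. It also applies to complete families of efficiently checkable obstructions, such as an analogue of the hedges of [5].

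## IV. Algorithm

Theorem 3 decides transfer before any data are collected. We now give a procedure that carries out the transfer on any transitive DAG.

### A. Recovering a menu

**Algorithm 1.** Keep a list $\mathcal B_i$, initially empty, for each vertex $i$. Process the experiments $e\in\mathcal E$ one at a time. Within an experiment, process the vertices $i\in S_e$ in decreasing order.

1. Form $u=v_e|_{\mathrm{de}(i)}$ from the coefficients of $\tau_e$ already found.
2. If $u$ is a linear combination of the vectors stored in $\mathcal B_i$, set $\tau_{e,i}$ to the same combination of their stored values.
3. Otherwise, evaluate $f_e$ at the unit vector for $i$. This gives $\tau_{e,i}$. Store $(u,\tau_{e,i})$ in $\mathcal B_i$.

Return all the vectors $\tau_e$. The best intervention in the menu can then be found without further experiments.

### B. Soundness

**Proposition 2 (Exact evaluation count).** *On a transitive DAG, for every $W$, Algorithm 1 recovers all responses in $\mathcal E$ from exactly $r(\mathcal E;W)$ noise-free evaluations. Every deterministic adaptive procedure that recovers them from evaluations within $\mathcal E$ needs at least $r(\mathcal E)$ evaluations for some $W$.*

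*Proof.* By (1) and Lemma 1, $\tau_{e,i}=H_{i,\mathrm{de}(i)}\,u$. This is one fixed linear function of $u$, so Step 2 is correct. At the end, the vectors in $\mathcal B_i$ form a basis for the column span of $U(\mathrm{de}(i),\mathcal E_i)$. The count follows from (2).

For the lower bound, an adversary maintains a connected smooth manifold of weights consistent with all answers so far. It starts with an open ball on which $r(\mathcal E;W)=r(\mathcal E)$. If the requested evaluation is constant on the manifold, it reports that constant. Otherwise it chooses a point at which the restricted derivative is nonzero, reports the value there, and keeps a small connected piece of the level set.

Each answer lowers the dimension by at most one. After fewer than $r(\mathcal E)$ answers, the tangent space has larger dimension than the null space of the stacked Jacobian. Some response in the menu is therefore nonconstant on the manifold. ∎

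### C. Complexity analysis

If each list is kept in echelon form, processing one pair $(e,i)$ takes $O(p^2)$ arithmetic operations. The total is $O\big(p^2\sum_e|S_e|\big)$, and the lists occupy $O(p^3)$ numbers.

## V. Conclusion

For linear models with unrestricted confounding, we classified exact transfer on all classes of known DAGs that are closed under deletion and splitting. Transitivity decides whether the certainty of the coupled kernel can be trusted. Among transitive classes, the absence of diamonds gives a min–max formula and a deterministic polynomial-time test. For every other closed class, a complete and efficiently checkable criterion would imply circuit lower bounds.

These results concern exact responses and give no finite-sample or regret bounds. For non-transitive classes we prove hardness but no matching upper bound for TRANSFER. Classes that are not closed under splitting, such as graphs of bounded degree, lie outside the classification, although the bound (5) applies to them.
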